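# Ranking Noisy Strings Without a Prior Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

A string of length $\ell$ from a known language is sent through a memoryless channel. Having seen the output, we rank the candidate strings and probe them in that order, aiming at the least expected cost for the worst input. Damaschke solved this problem in time polynomial in the numbers of hypotheses and observations, but for strings these numbers are exponential. We determine the complexity for languages given by CNF formulas with at most 7 literals per clause. Fix any channel with rational probabilities in which two input characters have different but overlapping output distributions. Then approximating the optimal expected number of probes within a factor $1+\ell^{-A}$, for a suitable constant $A$, is PSPACE-complete. So is approximating the best worst-case probability of a correct first guess within a factor $2^{\ell^{1-\delta}}$, for any fixed $0<\delta<1$. Moreover, there is a single polynomial-time decidable language for which every strategy within $\ell^{-A}$ of the optimum, used as an oracle, decides all of PSPACE in randomized polynomial time. In contrast, ranking under an efficiently computable prior needs only a counting oracle. Our polynomial-space algorithm works for all monotone costs given by circuits.

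**Keywords:** probabilistic inference, ranking, minimax strategy, noisy channel, least favorable prior, PSPACE-completeness

## 1 Problem Statement

We consider the search problem of Damaschke [11]. One of $n$ hypotheses, the *target*, is true. A Searcher receives an observation $y$, which has known probability $P(y|x)$ if $x$ is the target. She then chooses a ranking of the hypotheses, possibly at random, and pays $c_r$ if the target has rank $r$. Here $0\le c_1\le\dots\le c_n$. No prior is available. The *value* $V$ is the least expected cost that a strategy can guarantee for all targets.

The algorithm of [11] is polynomial in the size of the table $P(y|x)$. However, its motivating applications, spelling correction and the reconstruction of protein chains, concern strings. The full table then has exponential size. In [11] the characters are therefore ranked position by position, and a systematic study for classes of languages is proposed as future work.

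With a prior whose weights are computed by a circuit, the exponential size is a familiar obstacle. An NP oracle finds the best hypothesis, and a #P oracle finds the hypothesis of any given rank. We ask whether giving up the prior makes inference harder than that.

Fix a memoryless channel with finite alphabets and rational transition probabilities. Call it *noisy* if two input characters, named 0 and 1, have different output distributions with overlapping supports. Every nontrivial binary symmetric channel and erasure channel with a rational parameter is noisy.

**String Ranking**
Given a satisfiable CNF formula in $\ell$ variables, let the hypotheses be its satisfying strings, and let the observation be the channel output. Determine $V$.

We call a cost sequence *standard* if $c_1=0$ and $1\le c_r\le r-1$ for $r\ge2$. Every nonconstant concave cost sequence becomes standard after an affine change. The two main examples are:

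- $c_r=r-1$. Then $1+V$ is the optimal expected number of probes.
- $c_r=1$ for $r\ge2$. Then $S=1-V$ is the best worst-case probability of a correct first guess.

A *prior* is a nonnegative vector $\pi\ne0$ indexed by the hypotheses. We do not normalize it, and we write $|\pi|$ for its sum. Let $B(\pi)$ be the least $\pi$-weighted cost of a strategy. It is attained by sorting the numbers $\pi_xP(y|x)$ for each $y$. The minimax theorem gives

$$V=\max_\pi B(\pi)/|\pi|. \tag{1}$$

Our results are as follows. The first three hold for every noisy channel.

- For standard costs computable in polynomial time, approximating $V$ to inverse polynomial relative accuracy is PSPACE-complete, already for clauses of width 7 (Theorem 3).
- The strategies are hard as well. For one fixed language in P, the first guesses of any strategy within inverse polynomial error of optimal suffice to decide PSPACE in randomized polynomial time (Theorem 4).
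- Approximating $S$ is PSPACE-complete even within a factor $2^{\ell^{1-\delta}}$ (Theorem 5a).
- If the $P(y|x)$ are given by a circuit, the same factor is hard for the failure probability of selecting $g$ hypotheses, where $g$ is part of the input (Theorem 5b).

Section 2 explains the idea and reviews the literature. Section 3 derives the first two results from two lemmas, which are proved in Sections 4 and 5. Section 6 obtains the exponential factors, Section 7 gives the upper bounds, and Section 8 lists open questions.

## 2 Illustrations and Discussion

Let the hypotheses be the vertices of a rooted tree, and let each edge be an observation that confuses its two ends. The Searcher must rank one end second. So she divides one unit of cost between the ends of each edge. Suppose that every vertex has a budget for its total cost.

A leaf with budget $1/2$ must leave at least $1/2$ of its edge to its parent. A vertex with budget 1 that receives $z\le1$ from below can afford only $1-z$ of the edge above it, so it passes $z$ upwards. With budget $1+\sigma$ it passes $\max(0,z-\sigma)$. Thus the question whether all budgets can be met evaluates a formula made of sums and thresholds.

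Such formulas can simulate an interactive proof, with one difficulty. The prover should choose a message, whereas the tree adds up the contributions of all messages. We use the fact that in the usual protocol for PSPACE only one message in each round is correct. A threshold removes the contribution of every wrong message exactly, and then the sum equals the maximum.

The second difficulty is that a fixed channel has no budgets, and it confuses all strings with each other to varying degrees. We place the construction in a hypercube and use repetition to suppress unwanted confusions. Each vertex is replaced by a cycle of easily confused strings, whose length sets the budget.

The assumption on the channel cannot be dropped, unless PSPACE equals the counting hierarchy. If any two characters have equal or disjoint output distributions, the observation just reveals a class of indistinguishable strings. A uniformly random ranking of that class is optimal, and $V$ is determined by the size of the largest class. For polynomial-time computable costs this is a problem in the counting hierarchy.

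We close with related literature. Inference with a known prior is NP-hard [10]. Marginals are #P-hard [19], and marginal MAP is complete for $\mathrm{NP}^{\mathrm{PP}}$ [16]. Maximum-likelihood decoding is NP-hard [6]. Prior-free selection from an explicit table was studied in [5, 11]. Minimax guessing has also been considered for an unknown channel [17], whereas our channel is known.

Zero-sum games with a circuit for the payoff can be approximated additively in the polynomial hierarchy [13]. This does not apply here, since a pure strategy of the Searcher is a table of exponential length. PSPACE is the power of one-round refereed games [12] and of two no-signaling provers in one round (see [14]). Those characterizations may design the referee's test freely, while our payoff is just the rank of the target. A PSPACE-hardness result for capacity [1] concerns channels with states and feedback. We are not aware of an earlier PSPACE-hardness result for search or decoding over a fixed memoryless channel.

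We use the protocol of Shamir [20] in the version of Shen [21]. Uniqueness of the correct message is the unambiguity property studied in [18]. Dividing edges between their ends is the dual of the densest subgraph problem [9]. Our hypercube encoding resembles Kitaev's unary clock [15].

## 3 Hardness for Every Noisy Channel

Throughout, $s$ is a sufficiently large integer and $\kappa=1+1/s$. A *budget graph* is an induced subgraph of the hypercube $\{0,1\}^{s^4}$, with budgets $\theta_v\in[1/8,3/2]$ and integers $d_v$ satisfying $\deg(v)\le d_v\le4$. For vertex weights $w\ge0$ put

$$\Phi(w)=\sum_{uv\in E}\min(w_u,w_v)-\sum_v\theta_vw_v .$$

An edge is *smooth* if the weights of its ends are within a factor $\kappa$. Let $\mathrm{sm}(v)$ count the smooth edges at $v$. We call $w$ *$M$-tame* if

$$|w|\le s^5M\qquad\text{and}\qquad\sum_vw_v\,(d_v-\mathrm{sm}(v))\le 2^{-s}s^5M .$$

**Lemma 1** *For every quantified Boolean formula $\varphi$ and every $s$ above a fixed polynomial in $|\varphi|$, there are budget graphs $G_\varphi,G^*_\varphi$ and a power of two $M$ with the following properties.*

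*(a) If $\varphi$ is false, then $\Phi\le0$ on $G_\varphi$. If $\varphi$ is true, then some $M$-tame $w$ has $\Phi(w)=M/8$.*

*(b) On $G^*_\varphi$ we have $\Phi\le0$. This graph has a matching of $M$ edges $v_0(f)v_1(f)$, indexed by the bit strings $f$ of length $\log_2M$. If $b\in\{0,1\}$ is the truth value of $\varphi$, then some $M$-tame $w$ equals 1 at all $v_b(f)$, equals $1/\kappa$ at all $v_{1-b}(f)$, and has $\Phi(w)=-\frac38M/(s+1)$.*

*(c) Membership in the graphs, $\theta_v$, $d_v$ and the matching are computable in polynomial time. The last $2s$ coordinates of every vertex are 0.*

*(d) The vertex set of $G_\varphi$ is defined by a polynomial-time computable 7-CNF. In $G_\varphi$, the numbers $\theta_v,d_v$ and the parity of $v$ depend only on an integer called the depth of $v$. For each $t$, whether a vertex has depth $t$ is a function of at most four coordinates.*

The second lemma turns budget graphs into languages. For two strings and a prior, define their *overlap* as

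$$\sum_y\min\bigl(\pi_xP(y|x),\ \pi_{x'}P(y|x')\bigr).$$

**Lemma 2** *Fix a noisy channel. There are a strictly increasing, polynomially bounded length $\ell(s)$ and positive rationals $\lambda,\tau\le1/2$ with $\tau\ge s^{-O(1)}$, all computable in time polynomial in $s$, with the following properties. Put $\zeta=\tau s^{-30}$. Every budget graph $G$ yields a language $L(G)\subseteq\{0,1\}^{\ell(s)}$, a base string $x(v)\in L(G)$ for each vertex $v$, and a bipartite neighbor relation on $L(G)$. For all standard costs:*

*(a) If $\Phi\le0$ on $G$, then $V\le\lambda+\zeta$.*

*(b) For every $M$-tame $w$ there is a prior with $\pi_{x(v)}=w_v$, $|\pi|\le s^{15}M$, and*
$$B(\pi)\ge\lambda|\pi|+\tau\Phi(w)-\tau Ms^{-2}.$$

*(c) If $uv$ is an edge, then $x(u)$ and $x(v)$ are neighbors, and the observations with $P(y|x(u))=P(y|x(v))$ have total probability $\tau$ under either string. For every prior, the overlaps of all pairs of distinct non-neighbors sum to at most $\zeta|\pi|$.*

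*(d) Membership in $L(G)$ and the base strings are computable in polynomial time if membership in $G$, $\theta_v$ and $d_v$ are. The language $L(G_\varphi)$ has a polynomial-time computable 7-CNF.*

We postpone both proofs and first draw the conclusions.

**Theorem 3** *For every noisy channel there is a constant $A$ such that, for all standard costs, it is PSPACE-hard to approximate the value of* String Ranking *with additive error $\ell^{-A}$ or within a factor $1+\ell^{-A}$. This holds for clauses of width 7, and also for the costs $c_r=r$. If the costs are computable in polynomial time, the multiplicative problem is PSPACE-complete.*

**Proof.** Take the language $L(G_\varphi)$. If $\varphi$ is false, Lemmas 1(a) and 2(a) give $V\le\lambda+\tau s^{-30}$. If $\varphi$ is true, then Lemma 1(a), Lemma 2(b) and (1) give

$$V\ge\lambda+\tau\,(1/8-s^{-2})\,s^{-15}\ge\lambda+\tau s^{-16}.$$

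The two thresholds lie in $[0,1]$ and differ by $\ell^{-O(1)}$. So a sufficiently large $A$ separates the cases, additively and multiplicatively, also after adding 1 to all costs. The upper bound is Theorem 6 below. $\diamond$

It could still be hoped that good strategies are easy to execute although their value is hard to compute. The next theorem rules this out, even for a language that is fixed once and for all. A *first-guess oracle* for a strategy takes an observation and returns the first element of a freshly drawn ranking.

**Theorem 4** *For every noisy channel there are a language $L\in\mathrm P$ and a constant $A$ with the following property. Fix standard costs. For each $\ell$ with $L\cap\{0,1\}^\ell\neq\emptyset$, take any strategy for this set whose worst-case expected cost is at most $V+\ell^{-A}$. Then every problem in PSPACE is decidable in bounded-error polynomial time with a first-guess oracle for these strategies.*

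**Proof.** For each $s$, take all $\varphi$ for which Lemma 1 applies, and encode each by $s$ bits. Write this code into the last $2s$ coordinates of $G^*_\varphi$, using 01 and 10 for the two bit values. Vertices for different formulas then have distance at least 2. Hence the union $G$ of these graphs is a budget graph with $\Phi\le0$.

Let $L$ be the union of the languages $L(G)$ over all large $s$. It is in P. Choose $A$ so that $\ell(s)^{-A}\le\zeta$. By Lemma 2(a), the given strategy costs at most $\lambda+2\zeta$ for every target.

Fix $\varphi$ with truth value $b$. Extend the weights of Lemma 1(b) by zero, and take the prior $\pi$ of Lemma 2(b). The $\pi$-weighted cost of the strategy exceeds $B(\pi)$ by at most

$$\frac38\cdot\frac{\tau M}{s+1}+2\tau Ms^{-2}. \tag{2}$$

This excess is a sum of nonnegative terms, one for each observation.

Consider a matching edge, with base strings $x$ of weight 1 and $x'$ of weight $1/\kappa$. A *tie* is an observation with $P(y|x)=P(y|x')>0$. Call a tie *spoiled* if some third string $x''$ has $\pi_{x''}P(y|x'')>P(y|x)/\kappa$.

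Since the neighbor relation is bipartite, such an $x''$ is a non-neighbor of $x$ or of $x'$. At $y$, that pair has overlap at least $P(y|x)/2$. Each pair is used in this way by at most two matching edges. By Lemma 2(c), the probabilities $P(y|x)$ of spoiled ties, summed over all matching edges, total at most $4\zeta|\pi|\le4\tau Ms^{-15}$.

At an unspoiled tie, $x$ is the unique best string. In particular, an observation is an unspoiled tie for at most one edge. If the first guess is not $x$, then exchanging it with $x$ saves at least

$$(1-1/\kappa)P(y|x)=P(y|x)/(s+1).$$

The ties of all matching edges have total probability $\tau M$. By (2), the first guess differs from $x$ on at most a fraction $3/8+O(1/s)$ of this total.

To decide $\varphi$, choose $f$ uniformly. Send $x(v_0(f))$ through the channel until the output is a tie with $x(v_1(f))$. This takes $1/\tau$ expected trials, and the distribution of the tie does not depend on which of the two strings is sent. The oracle returns $x(v_b(f))$ with probability at least $5/8-O(1/s)$. Repetition and a majority vote determine $b$. $\diamond$

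## 4 Construction of the Graph

We now prove Lemma 1. We first convert the protocol for PSPACE into a formula, then lay the formula out in the hypercube, and finally choose budgets and weights.

**The protocol.** We use the following form of the arithmetization in [20, 21]. From $\varphi$ one can compute in polynomial time integers $K,\Delta\geq1$ and indices $j_1,\dots,j_K$. Over every finite field $F$ there are polynomials $f_0,\dots,f_K$ in a vector $z$ of polynomially many variables, of degree at most $\Delta$ in each variable, such that:

- $f_0$ is constant and equals the truth value of $\varphi$.
- $f_K$ can be evaluated in polynomial time.
- $f_{i-1}(z)=\psi_i(z,q)$. Here $\psi_i$ is computable in polynomial time, and $q$ is the univariate polynomial obtained from $f_i$ by fixing all variables except number $j_i$ to their values in $z$.

Let $|F|$ be the smallest power of two that is at least $2\Delta K$, and put $\sigma=1/(4K)$.

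To verify the claim that the truth value is $b$, start with $z=0$ and $a_0=b$. In round $i$, receive a *message* $q_i$ of degree at most $\Delta$ and check that $a_{i-1}=\psi_i(z,q_i)$. Then choose a *challenge* $r_i\in F$, and set $z_{j_i}=r_i$ and $a_i=q_i(r_i)$. At the end, check that $a_K=f_K(z)$.

Introduce one auxiliary bit for each gate of a circuit that performs these checks. This gives a 3-CNF $\Gamma_b$ in the messages, challenges and auxiliary bits. An accepted transcript has exactly one satisfying extension, and a rejected transcript has none.

**The formula.** We build a rooted tree in which level $t$ leads from depth $t-1$ to depth $t$. Each level has one of four types:

| Level below $u$ | Children of $u$ | $\mathrm{val}(u)$ |
|---|---|---|
| sum | two, labeled 0 and 1 | the sum of their values |
| half | one, $v$ | $\mathrm{val}(v)/2$ |
| cut | one, $v$ | $\max(0,\mathrm{val}(v)-\sigma)$ |
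| wait | one, $v$ | $\mathrm{val}(v)$ |

From top to bottom, each round consists of one sum level per message bit, one cut level, and a half level followed by a sum level for each challenge bit. After the last round there is one sum level per auxiliary bit. A leaf has value $1/2$ if the labels on its path satisfy $\Gamma_b$, and 0 otherwise.

Let $s$ be at least the number of these levels. Insert $s^2$ wait levels at the top and after every sum level. The depth is now $T\le2s^3$, and the sequence of level types does not depend on $b$.

Call a node *live* if it and all its ancestors have positive value. Let $h(t)$ count the half levels among the first $t$ levels.

**Claim.** All values lie in $[0,1]$. The root has value $1/4$ if $b$ is the truth value of $\varphi$, and 0 otherwise. There are at most $2^{h(t)}$ live nodes at depth $t$.

Call a node at the end of round $i$ *correct* if all checks so far were passed and $a_i=f_i(z)$. We show by backward induction that such a node has value $1/2-(K-i)\sigma$ if it is correct, and 0 otherwise. For $i=K$ this follows from the uniqueness of the satisfying extension.

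Consider a message in round $i$. If a check has failed, including the check of this message, then all leaves below have value 0. Otherwise there are two cases.

- The message is the true restriction of $f_i$. Then all challenges lead to correct nodes, and the cut subtracts $\sigma$ from their common value.
- The message is any other polynomial. Then at most $\Delta$ challenges lead to correct nodes. The average over challenges is at most $\Delta/(2|F|)\le\sigma$, and the cut makes it 0.

The true restriction passes its check exactly when $a_{i-1}=f_{i-1}(z)$. This completes the induction and gives the root value.

At a message level or auxiliary level, at most one child has positive value. Hence values exceed $1/2$ only between the half level and the sum level of a challenge bit, where they are at most 1. The number of live nodes can double only at such a sum level. This proves the Claim.

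**The layout.** Put $M=2^{h(T)}$. A node $u$ at depth $t$ gets $M/2^{h(t)}$ copies. A copy is a word of length $T$ over $\{\square,0,1\}$, defined as follows.

- Position $i\le t$ holds the label on the path to $u$ at a sum level, $b$ at a cut or wait level, and $\square$ at a half level.
- Position $i>t$ holds an arbitrary bit at a half level, and $\square$ at all other levels.

Thus each step down the tree either writes one position or erases one position. Encode $\square,0,1$ by $00,10,01$. Append a coordinate equal to $b$, and pad with zeros to length $s^4$.

The patterns of blanks at depths $t$ and $t'$ differ in $|t-t'|$ positions. Therefore two words are adjacent in the hypercube exactly when they are copies of a parent and a child that agree outside the position between them. Each copy of a node has one neighbor for each child. A copy has two neighbors above it if the level above is a half level. Otherwise it has one, or none if it is a root copy.

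Let $d_v\le4$ be the degree in this graph. Then delete the copies of all leaves of value 0, and call the result $G^b$.

We put $G_\varphi=G^1$, and we let $G^*_\varphi$ be the graph induced by $G^0\cup G^1$. In $G^b$, the first position is blank at the root and equals $b$ elsewhere. So the only edges between $G^0$ and $G^1$ join corresponding root copies. These $M$ edges form the required matching. In $G^*_\varphi$ we increase $d_v$ by one at the root copies.

**The budgets.** A non-root vertex gets budget 1 if the level below it is a sum or wait level. It gets $1+\sigma$ above a cut level, $3/2$ above a half level, and $1/2$ if it is a leaf. Root copies get $1/8$ in $G_\varphi$ and $5/8$ in $G^*_\varphi$.

Divide each edge of $G^b$ into two nonnegative shares that sum to 1. If its lower end is a copy of $v$, the upper end gets $\mathrm{val}(v)$, except at a half level, where it gets $(1+\mathrm{val}(v))/2$.

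A copy of a non-root node $u$ then receives $1-\mathrm{val}(u)$ from the edges above it. From the edges below it receives:

- $\mathrm{val}(u)$ at a sum or wait level;
- $\mathrm{val}(u)+1/2$ at a half level;
- at most $\mathrm{val}(u)+\sigma$ at a cut level, with equality if $u$ is live.

So every non-root vertex, including each remaining leaf, receives at most its budget. Every live one receives exactly its budget. A root copy receives the value of the root.

The minimum of two numbers is at most any weighted average of them. Hence $\Phi\le0$ whenever all vertices stay within budget. This holds in $G_\varphi$ if $\varphi$ is false.

It also holds in $G^*_\varphi$. Give $3/8$ of each matching edge to the side of the true claim and $5/8$ to the other side. Every root copy then receives exactly $5/8$.

**The weights.** Let $b$ be the truth value. In $G^b$, give weight 1 to all copies of live nodes. By the Claim, there are at most $M$ of them at each depth.

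A live node can have a child that is not live only at a sum level, and it has at most one such child. A copy of this child starts a path of $s^2$ vertices, each lying above a wait level. Give them the weights $\kappa^{-1},\dots,\kappa^{-s^2}$, and call this path a *tail*. All other weights are 0.

A tail contributes nothing to $\Phi$, since each of its vertices has budget 1 and gains exactly its own weight from the edge above it. A live vertex has share 0 of any edge to a tail. Counting the edges between live vertices by their shares therefore gives

$$\Phi(w)=M\,(1/4-\theta_{\rm root}).$$

If $\varphi$ is true, this is $M/8$ in $G_\varphi$.

In $G^*_\varphi$, we also start a tail at every root copy of $G^{1-b}$. Its first vertex contributes $\kappa^{-1}(1-5/8)$, and the others contribute 0. Thus

$$\Phi(w)=-\tfrac38M(1-1/\kappa)=-\tfrac38M/(s+1).$$

There are at most $(T+2)M$ tails, each of total weight at most $s$. Hence $|w|\le s^5M$. Among vertices of positive weight, $d_v-\mathrm{sm}(v)$ is nonzero only at the ends of tails. There it is 1, and the weight is $\kappa^{-s^2}\le2^{-s}$. So $w$ is $M$-tame. This proves (a) and (b), and (c) is clear from the construction.

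For (d), call position $i$ *passed* if it is blank at a half level or non-blank at any other level. This depends on two coordinates. A word is a vertex of $G_\varphi$ exactly when:

- each position holds a symbol allowed for its level, and the appended coordinates have their prescribed values;
- position $i$ is passed whenever position $i+1$ is;
- each clause of $\Gamma_1$ holds if position $T$ is passed.

Each single condition involves at most five coordinates. The depth is $t$ exactly when position $t$ is passed and position $t+1$ is not, with the evident convention for $t=0$ and $t=T$. $\diamond$

## 5 Construction of the Language

It remains to prove Lemma 2. We begin with the confusion between two strings.

**Two strings.** Let $p$ and $q$ be the output distributions of 0 and 1, on an alphabet $\Sigma$. Since the channel is noisy,

$$\rho=\Bigl(\sum_{o\in\Sigma}\sqrt{p_oq_o}\Bigr)^2$$

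lies strictly between 0 and 1. Let $k=C\lceil\log_2s\rceil$, where the constant $C$ is chosen so that $\rho^k\le s^{-60}$.

Let $P_j$ and $P_j'$ be the output distributions of $(01)^j$ and $(10)^j$. Define

$$e_j(a,a')=\sum_y\min\bigl(aP_j(y),a'P'_j(y)\bigr),\qquad \tau_j=\sum_{P_j(y)=P'_j(y)}P_j(y),\qquad \alpha_j=\sum_{P_j(y)<P'_j(y)}P_j(y).$$

Swapping the two positions in every block exchanges $P_j$ and $P'_j$. Consequently

$$\tau_j\min(a,a')\le e_j(a,a')\le\alpha_j(a+a')+\tau_j\min(a,a'). \tag{3}$$

For $j\le3k$, the upper bound in (3) is attained whenever $a$ and $a'$ are within a factor $\kappa$. To see this, it suffices to show that every likelihood ratio $P_j(y)/P_j'(y)$ above 1 is at least $\kappa$.

A finite positive ratio is a product of the fixed rationals $p_o/q_o$, with integer exponents of absolute value at most $3k$. By Baker's theorem on linear forms in logarithms [4], such a product is either 1 or differs from 1 by at least $(3k)^{-C'}$, where $C'$ depends only on these rationals. This exceeds $1/s$ for large $s$. (For the symmetric and erasure channels the assertion is elementary.)

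We also have

$$e_j(a,a')\le\rho^j\sqrt{aa'}\quad\text{for all }j,\qquad \tau_j\ge\rho^j/s\quad\text{for }j\le3k. \tag{4}$$

The first inequality bounds each minimum by the geometric mean.

For the second, note that $P_j(y)=P_j'(y)$ whenever the odd and the even positions of $y$ contain the same multiset of characters. Let $p(U)$ and $q(U)$ be the probabilities of the multiset $U$ in $j$ independent draws from $p$ and from $q$. Then $\tau_j\ge\sum_Up(U)q(U)$, while $\sum_U\sqrt{p(U)q(U)}=\rho^{j/2}$. There are at most $(j+1)^{|\Sigma|}\le s$ multisets, so Cauchy–Schwarz gives the claim.

**The strings.** Put

$$\tau=\tau_{3k},\qquad\alpha=\alpha_{3k},\qquad\mu=\tau s^{-8},\qquad\lambda=e_{2k}(1,1)+\mu .$$

These numbers are computable in polynomial time, because $k=O(\log s)$. By (4), $\tau\ge s^{-O(1)}$ and $2\alpha\le s\tau$.

Let $n_v$ be the smallest even integer that is at least $(\tau\theta_v+\alpha d_v)/\mu$. Then $4\le n_v\le3s^9$, and

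$$\tau\theta_v+\alpha d_v\le\mu n_v\le\tau\theta_v+\alpha d_v+2\mu,\qquad \mu n_v\le3s\rho^{3k}\le\tau_{2k}. \tag{5}$$

Append two registers of $s^{10}$ coordinates each to the hypercube. A vertex $v$ uses the register indicated by its parity and keeps the other one zero. In its own register we allow every word of length $n_v/2$ of the form $0\cdots01\cdots1$ or $1\cdots10\cdots0$, followed by zeros.

These words form an induced cycle of length $n_v$. The all-zero word is its *base point*. Adjacent vertices of $G$ use different registers. Hence the only pairs at Hamming distance 1 are the edges of the cycles and the pairs of base points of adjacent vertices. These pairs are the *neighbors*, and the relation is bipartite.

Finally, replace a bit 0 by $(01)^j$ and a bit 1 by $(10)^j$. Use $j=3k$ for the original coordinates and $j=2k$ for the registers. The resulting strings form $L(G)$, and $x(v)$ is the image of the base point of $v$. The common length of the strings depends only on $s$ and increases strictly with $s$.

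For $G_\varphi$, the repetitions are enforced by clauses of width 2. The cycle words are exactly those without a subsequence 010 or 101. Conditional on the depth, every restriction on the registers thus involves at most three coordinates. With Lemma 1(d) we obtain a 7-CNF. This proves (d).

**Removing distant pairs.** Two strings that differ in $j$ blocks have overlap $e_j(\pi_x,\pi_{x'})$. Let $N\le3s^{10}$ be the dimension of the extended hypercube. Points at distance $i$ give strings that differ in at least $2ki$ blocks. By (4) and $\sqrt{aa'}\le(a+a')/2$, the overlaps of non-neighbors sum to at most

$$|\pi|\sum_{i\ge2}(N\rho^{2k})^i\le2N^2\rho^{4k}|\pi|\le18s^{21}\tau\rho^k|\pi|\le\zeta|\pi| .$$

The statement about ties follows from the definition of $\tau$. This proves (c).

Let $O(\pi)$ be the sum of the overlaps of neighbors. We claim that

$$|B(\pi)-O(\pi)|\le\zeta|\pi|. \tag{6}$$

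For an observation $y$ and $t>0$, consider the strings with $\pi_xP(y|x)>t$. Let there be $m$ of them, forming $m_1$ pairs of neighbors and $m_2$ other pairs. Integrate over $t$ and sum over $y$. Then $c_1+\dots+c_m$ yields $B(\pi)$, while $m_1$ and $m_2$ yield the two sums of overlaps.

For standard costs,

$$c_1+\dots+c_m\le\binom m2=m_1+m_2 .$$

Bipartiteness gives $m_1\le m^2/4$. Hence, for $m\ge2$,

$$m_1-m_2\le m/2\le m-1\le c_1+\dots+c_m .$$

For $m\le1$, all of $m_1$, $m_2$ and the cost sum vanish. This proves (6).

**The upper bound.** Take any prior and put $w_v=\pi_{x(v)}$. On the cycle of $v$, let the total weight be $W$ and the least weight be $w_v-D$.

Going around the cycle, the weights vary by at least $2D$ in total. By (3), the overlaps on the cycle therefore sum to at most $e_{2k}(1,1)W-\tau_{2k}D$. Also $W\ge n_v(w_v-D)$. By (5), these overlaps minus $\lambda W$ are at most

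$$-\mu n_vw_v+(\mu n_v-\tau_{2k})D\le-(\tau\theta_v+\alpha d_v)w_v .$$

By (3), the edges of $G$ contribute at most

$$\alpha\sum_vd_vw_v+\tau\sum_{uv\in E}\min(w_u,w_v).$$

Adding up gives $O(\pi)\le\lambda|\pi|+\tau\Phi(w)$. Now (6) and (1) imply (a).

**The lower bound.** Given an $M$-tame $w$, put weight $w_v$ on every string in the cycle of $v$. Then $|\pi|\le3s^9|w|\le s^{15}M$, and the cycles contribute exactly $(\lambda-\mu)|\pi|$ to $O(\pi)$.

On smooth edges of $G$ the upper bound in (3) is attained. On the other edges we use the lower bound. With (5) we get

$$O(\pi)-\lambda|\pi|\ \ge\ \tau\Phi(w)-\alpha\sum_vw_v(d_v-\mathrm{sm}(v))-2\mu|w|\ \ge\ \tau\Phi(w)-\tau M\bigl(s^62^{-s}+2s^{-3}\bigr).$$

Since $\zeta|\pi|\le\tau Ms^{-15}$, inequality (6) yields (b) for large $s$. $\diamond$

## 6 Further Consequences for Selecting Hypotheses

In the problem Selecting Hypotheses of [11], the Searcher chooses $g$ hypotheses and fails if the target is not among them. Here the small gap of Theorem 3 can be made exponential. Note that the probabilities in the resulting instances are exponentially small.

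**Theorem 5** *Fix $0<\delta<1$. It is PSPACE-complete to approximate each of the following within a factor $2^{\ell^{1-\delta}}$:*

*(a) the success probability $S$ in* String Ranking*, for any fixed noisy channel and clauses of width 7;*

*(b) the optimal worst-case failure probability in* Selecting Hypotheses*, when the hypotheses are $\ell$-bit strings, the hypothesis set and the $P(y|x)$ are given by circuits, and $g$ is given in binary.*

**Proof.** (a) Concatenate $t$ independent copies of an instance from Theorem 3, of length $\ell_0$. The result is again a 7-CNF over the same channel.

Its success probability is exactly $S^t$. The product of optimal strategies achieves this. Conversely, take the product of least favorable priors. Under it, the best success probability $\sum_y\max_x\pi_xP(y|x)$ factors over the copies.

The thresholds for $S$ have ratio $1+\ell_0^{-O(1)}$. So the new ratio is at least $2^{t/\ell_0^{O(1)}}$, while $\ell=t\ell_0$. Taking $t$ to be a sufficiently large fixed power of $\ell_0$ makes this ratio exceed the square of the stated factor.

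(b) Let the hypotheses be the vertices of $G_\varphi$. Vertex $v$ produces each incident edge as an observation with probability $1/(32\theta_v)$. With the remaining probability it produces its own name. For $g=1$ and the prior $\pi_v=32\theta_vw_v$, the least failure probability is

$$\frac1{32}\left(1+\frac{\Phi(w)}{\sum_v\theta_vw_v}\right).$$

By Lemma 1(a), the minimax failure probability $V$ is at most $1/32$ if $\varphi$ is false. It is at least $(1+s^{-5}/12)/32$ if $\varphi$ is true.

Take $t$ independent copies and $g=2^t-1$. An observation has at most $2^t$ candidates, and it has exactly $2^t$ only if all its components are edges. In that case, run an optimal strategy on each component and omit the tuple of second choices. This fails with probability at most $V^t$.

Under a product prior, the least failure probability is the sum, over these observations, of the smallest candidate weight. This sum factors over the copies. So the new value is exactly $V^t$, and we choose $t$ as before.

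The upper bounds follow from Theorem 6. $\diamond$

Suppose that every instance in (a) had a polynomial-size randomized circuit, even one with #P gates, whose worst-case success probability is at least $2^{-\ell^{1-\delta}}S$. We could guess this circuit and check its success probability for all targets by counting. Then PSPACE would equal the counting hierarchy. Unless that happens, no choice of priors with polynomial-size weight circuits gives Bayes rules that always come within this factor.

## 7 Solutions with Polynomial Space or an NP Oracle

In this section the model is arbitrary. The hypotheses are $\ell$-bit strings. The hypothesis set, the $P(y|x)$ and the nonnegative monotone costs are given by circuits, with numbers represented as fractions in binary.

We use Borodin's theorem [7] that uniform circuits of exponential size and polynomial depth can be evaluated in polynomial space. For $S$ it suffices to combine this with a known parallel algorithm, as was done in [14]. For general costs we adjust a prior in few rounds. The analysis is adapted from the proportional allocation algorithm of [2].

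**Theorem 6** *Both $V$ and $S$ can be approximated within a factor $1+\varepsilon$ in space polynomial in the input size and $1/\varepsilon$.*

**Proof.** The condition $S\ge u$ says that there are numbers $d(x|y)\ge0$ with $\sum_xd(x|y)\le1$ for all $y$ and $\sum_yP(y|x)d(x|y)\ge u$ for all $x$. This is a mixed packing and covering program. Young's algorithm [23] either proves infeasibility or finds a solution that violates the packing constraints by at most a factor $1+\varepsilon$. Its parallel time is polynomial in $1/\varepsilon$ and the logarithm of the program size. Scaling the solution and searching over $u\in[2^{-\ell},1]$ settles the case of $S$.

For $V$, let $\gamma$ be a small constant multiple of $\varepsilon$. Put

$$t=\lceil\gamma^{-1}\log_2(2n)\rceil,\qquad\beta=1+\gamma/(4t).$$

An integer vector $i$ defines a prior $\pi_x=\beta^{i_x}$ and the following strategy. Draw independent nonnegative integers $Z_x$ with $\Pr[Z_x\ge z]=(1-\gamma)^z$. Rank by decreasing $\beta^{i_x-Z_x}P(y|x)$, breaking ties by name. Let $C_x(i)$ be the expected cost for target $x$. This function has three properties.

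1. It is nonincreasing in $i_x$ and nondecreasing in every other coordinate. It is unchanged when a constant is added to all coordinates.
2. Increasing $i_x$ by 1 leaves at least a fraction $1-\gamma$ of it. Indeed, conditional on $Z_x\ge1$, the variable $Z_x-1$ has the original distribution.
3. $\sum_x\pi_xC_x(i)\le(1+\gamma)B(\pi)$.

For property 3, note that for fixed $Z$ the strategy is optimal for a prior within a factor $\beta^{\max Z}$ of $\pi$. Since $\beta^t\le1+\gamma/2$, we have $\mathbb E\beta^{tZ_x}\le2$. Hence $\mathbb E\beta^{\max Z}\le(2n)^{1/t}\le1+\gamma$.

Fix a threshold $u>0$ and start with $i=0$. In each round, compute estimates with $\tilde C_x\le C_x\le\tilde C_x+\gamma u$. Simultaneously raise $i_x$ by 1 for all $x$ with $\tilde C_x>u$. Run $R=\lceil\log_\beta(n/\gamma)\rceil$ rounds.

By properties 1 and 2, a round affects $x$ as follows.

- If $x$ is raised, its cost does not increase and remains at least $(1-\gamma)u$.
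- If $x$ is not raised, its cost does not decrease and remains at most $(1+\gamma)u/(1-\gamma)$.

Thus the lower bound holds forever once $x$ has been raised. The upper bound holds forever once $x$ has been skipped.

If no hypothesis was raised in all rounds, the final strategy has worst-case cost at most $(1+\gamma)u/(1-\gamma)$. Otherwise $|\pi|\ge n/\gamma$, so the hypotheses that were never raised carry at most a fraction $\gamma$ of the weight. Property 3 and (1) then give $V\ge(1-\gamma)^2u/(1+\gamma)$.

We have $V=0$ exactly when $B(\pi)=0$ for the uniform prior, which can be tested in polynomial space. Otherwise $V$ lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. So polynomially many thresholds determine $V$ within a factor $1+O(\gamma)$.

Finally, we compute the estimates. Truncating $Z_x$ at a polynomial bound loses at most $\gamma u$. Given $y$ and $Z_x$, the other hypotheses precede $x$ independently, with explicit rational probabilities $p_{x'}$. The distribution of the rank is given by the coefficients of $\prod_{x'\ne x}(1-p_{x'}+p_{x'}X)$. Such iterated products and sums have uniform circuits of depth polylogarithmic in their exponential size. Since $R$ is polynomial, Borodin's theorem applies. $\diamond$

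The exponential factor of Theorem 5 does not extend to the expected number of probes, unless the polynomial hierarchy collapses. This follows by combining Arikan's inequality [3] with the counting method used for nonnegative matrices in [8].

**Proposition 7** *For $c_r=r$, the value $V$ can be approximated within a factor $O(\ell)$ in randomized polynomial time with an NP oracle.*

**Proof.** Arikan's inequality states that

$$B(\pi)\le\sum_y\Bigl(\sum_x\sqrt{\pi_xP(y|x)}\Bigr)^2\le(1+\ln n)B(\pi).$$

Let $\Lambda$ be the largest eigenvalue of the nonnegative, positive semidefinite matrix $Q_{xx'}=\sum_y\sqrt{P(y|x)P(y|x')}$. Maximizing over $\pi$ gives $V\le\Lambda\le(1+\ln n)V$.

A nonnegative unit eigenvector for $\Lambda$ has coordinate sum at least 1. Hence

$$\Lambda^\ell\le\mathbf 1^TQ^\ell\mathbf 1\le2^\ell\Lambda^\ell .$$

Round the square roots within a factor 2. The middle expression then becomes a sum of exponentially many nonnegative terms, each computable in polynomial time. Stockmeyer's method [22] approximates such a sum within a factor 2 in randomized polynomial time with an NP oracle. Its $\ell$th root gives $\Lambda$ within a constant factor. $\diamond$

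## 8 Open Questions

**A. Specific open questions:**

For the expected number of probes we have shown PSPACE-hardness at factor $1+\ell^{-A}$, and membership in the polynomial hierarchy at factor $O(\ell)$. We do not know the complexity of a constant factor. Likewise, we do not know whether $S$ is PSPACE-hard to approximate with constant additive error.

Theorem 5(b) uses general conditional probabilities. Does it hold for a fixed memoryless channel?

Our construction relies on observations at which two strings have equal likelihood. With continuous outputs such ties typically have probability zero. What is the complexity of minimax ranking in that case?

**B. More general questions:**

The hard languages have short clauses, but these clauses connect distant positions. How much locality is needed to reach inverse polynomial accuracy in polynomial time?

It would also be useful to know which models have nearly least favorable priors with short descriptions. For such models, prior-free ranking could be carried out with the existing tools of Bayesian inference.
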